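# The Query Complexity of Monotone Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular set function on $n$ elements can be approximately maximized under a cardinality constraint with $O(n)$ oracle queries. We determine how this bound changes on the integer lattice, where each element has up to $B$ copies, the budget is $r$, and diminishing returns are not assumed. Let $K=\min\{B,nB/r\}$. Unless the budget is a constant fraction of the total supply, every randomized constant-factor algorithm needs $\Omega(n\log 2K)$ queries, even for separable functions. This can be as large as $n\log n$. We give deterministic algorithms with ratio $1/2$ and $O(n\log 2K)$ queries, and with ratio $1-1/e-\varepsilon$ and $O_\varepsilon(n\log 2K+\log B)$ queries. The term $\log B$ is unavoidable for every ratio above $1/2$. Thus $1/2$ is exactly the best ratio attainable with a number of queries that does not depend on the multiplicities.

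## 1 Introduction

Many allocation problems ask how much of each element to buy. Budget allocation in advertising [2, 3] is a standard example. The objective is then defined on the integer lattice $\mathbb Z_+^{\mathcal V}$, where $\mathcal V=\{1,\dots,n\}$. It is *lattice submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y,$$

and *DR-submodular* if it is also concave in each coordinate. Only the first class can model an element that starts to pay off after a minimum investment.

We study the problem

$$\max\{f(\mathbf x):\ \mathbf x\in\mathbb Z_+^{\mathcal V},\ \mathbf x\preccurlyeq\mathbf b,\ \|\mathbf x\|_1\le r\},\tag{1}$$

where $f$ is monotone and lattice submodular, $f(\mathbf 0)=0$, and $f$ is given by a value oracle. Let $B=\|\mathbf b\|_\infty$. Without loss of generality, $1\le B\le r\le nB$.

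For $B=1$, Stochastic Greedy [4] achieves ratio $1-1/e-\varepsilon$ with $O_\varepsilon(n)$ queries. Schiabel, Kungurtsev and Mareček [1] adapted it to problem (1) and analyzed the adaptation for DR-submodular functions. In their experiments, its query count was insensitive to $\mathbf b$, while that of the reduction to sets grew with $\mathbf b$. This suggests a question about the problem itself.

> *How must the number of queries for (1) depend on the multiplicities, and for which approximation ratios can it be bounded independently of them?*

### 1.1 Our Results

Let $Q_\alpha(n,B,r)$ be the least number of queries with which a randomized algorithm achieves ratio $\alpha$ on all instances with these parameters. Put

$$K=\min\{B,\ nB/r\},\qquad L=\log_2(2K).$$

**Theorem 1.** *For each $0<\alpha<1-1/e$ there is a constant $C$ such that the following hold whenever $B\le r\le nB/C$. The implied constants depend only on $\alpha$.*

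1. *$Q_\alpha=\Omega(nL)$ and $Q_\alpha=O(nL+\log B)$.*
2. *If $\alpha\le 1/2$ or $r\ge CB$, then $Q_\alpha=\Theta(nL)$.*
3. *If $\alpha>1/2$ and $r\le 3B/2$, then $Q_\alpha=\Theta(nL+\log B)$.*

*The algorithms are deterministic, and the lower bounds hold for separable functions.*

Some upper bound on $r$ is necessary, since filling $\lfloor r/B\rfloor$ random coordinates gives ratio $\lfloor r/B\rfloor/n$ without any query. When the budget is the only constraint, so that $B=r$, Theorem 1 gives, for $n\ge C$ and $r\ge2$,

$$Q_\alpha=\begin{cases}\Theta(n\log\min\{n,r\}) & \text{if } 0<\alpha\le 1/2,\\[2pt] \Theta(n\log\min\{n,r\}+\log r) & \text{if } 1/2<\alpha<1-1/e.\end{cases}$$

In particular:

- The linear query bound of Stochastic Greedy does not extend to lattice submodular functions, at any constant ratio.
- Ratio $1/2$ takes $O(n\log n)$ queries for all $\mathbf b$ and $r$. For a larger ratio, no function of $n$ alone suffices.
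- Coordinate-wise concavity affects the complexity. If $B=r=n$, greedy maximizes a separable DR-submodular function exactly with $2n$ queries. Without concavity, a constant ratio already takes $\Omega(n\log n)$.

Theorem 1 follows from Theorems 2–6 below.

## 2 Background and Notation

**Notation.** We write $\mathbf 1_v$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\mathbf x^*$ for an optimal solution, and $\mathrm{OPT}=f(\mathbf x^*)$. Replacing $f(\mathbf x)$ by $f(\mathbf x\wedge\mathbf b)$ preserves our assumptions, so we take $\mathbf b=B\mathbf 1$. For a set function $G$, we write $G(S\mid T)=G(S\cup T)-G(T)$ and omit braces around singletons.

**Definitions.** The oracle returns exact real values and may be queried at infeasible points. Only queries are counted, and the decisions of an algorithm may be arbitrary Borel functions of its random seed and past answers. A $q$-query algorithm makes at most $q$ queries in every run and returns a feasible $\mathbf x$. It has ratio $\alpha$ if $\mathbb E f(\mathbf x)\ge\alpha\,\mathrm{OPT}$ on every instance. A function $\sum_v f_v(x_v)$ is *separable*. Separable functions are lattice submodular.

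### 2.1 Prior Work

For set functions, greedy has ratio $1-1/e$ [6], and polynomially many queries cannot give a larger constant [7]. Under a knapsack constraint on $N$ items, Li et al. [8] obtain $1/2-\varepsilon$ with $O_\varepsilon(N)$ queries. Ene and Nguyễn [9], building on [10], obtain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}N\log N$ queries. Jiang et al. [11] obtain exactly $1-1/e$ with $O(N^2)$ queries. They also prove an $\Omega(N^{4/3})$ lower bound for deterministic algorithms at that exact ratio. For randomized constant-factor algorithms, Peng and Rubinstein [12] prove an $\widetilde\Omega(N)$ bound, even for additive functions.

On the lattice, Soma et al. [3] achieve $1-1/e$ in pseudopolynomial time. Soma and Yoshida [5] state ratio $1-1/e-\varepsilon$ for (1) with $O(n\varepsilon^{-2}\log B\,\log(r/\varepsilon)\log\tau)$ queries, where $\tau$ is the ratio of the largest value to the smallest positive increment of $f$. As printed in the arXiv version, their Algorithm 3 appears to need an amendment. On $f(\mathbf x)=2\,[x_1\ge1]+r\,[x_2\ge r]$ with $r$ large, it takes the first element and can then no longer afford the second. We do not use that result.

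Feldman and Karbasi [13] treat the continuous analogue of (1), with an additive error that depends on smoothness. Hochbaum [14] rules out strongly polynomial algorithms for *exact* separable concave allocation in the comparison and algebraic tree models. We know of no earlier superlinear lower bound for (1) at an arbitrary constant ratio.

**Reduction from Lattice to Set.** We use a standard encoding. An *item* is a pair $(v,k)$ with $v\in\mathcal V$ and $0\le k\le B$, and its cost is $c(v,k)=k$. For a set $S$ of items, let

$$\mathbf x(S)=\bigvee_{(v,k)\in S}k\mathbf 1_v,\qquad F(S)=f(\mathbf x(S)).$$

Then $\|\mathbf x(S)\|_1\le c(S)$. The function $F$ is monotone and submodular, because $\mathbf x(S\cup T)=\mathbf x(S)\vee\mathbf x(T)$ and $\mathbf x(S\cap T)\preccurlyeq\mathbf x(S)\wedge\mathbf x(T)$.

We say that $S$ *dominates* $T$ if $\mathbf x(T)\preccurlyeq\mathbf x(S)$. Throughout, $G$ denotes an average of functions $F(\cdot\mid X)$. Such a $G$ is normalized and submodular, and $G(T)\le G(S)$ whenever $S$ dominates $T$.

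We also use the following *packing fact*: a set $S$ of items splits into at most $1+2c(S)/r$ parts of cost at most $r$. To see this, start from singletons and merge parts while possible. At most one remaining part has cost at most $r/2$.

## 3 Our Algorithm

We call the algorithm Multiscale Greedy Lattice (MGL). Its outline comes from [9, 10]. It guesses the gains of a few optimal items and matches each guess fractionally with the cheapest suitable item. The remaining items are chosen integrally by density.

The difficulty is that there are about $nB$ items, and we can inspect only about $nL$ of them. Expensive items cannot be rounded, since they may fill the budget exactly. Cheap items can be rounded to a geometric grid, but the right grid depends on the unknown budget left for them. We search for this budget with grids that become finer as the search interval shrinks, so that the costs form a geometric series. A search of this kind was used for restricted shortest paths in [16].

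Fix an integer $m\ge6$, and let $\varepsilon=1/m$ and $t=m^3$. For $0<D\le r$ and $\rho>1$, define the grid

$$\mathcal I(D,\rho)=\Big\{\big(v,\ \min\{B,\lfloor D\rho^{-j}\rfloor\}\big):\ v\in\mathcal V,\ 0\le j\le\lceil\log_\rho n\rceil\Big\}.$$

**Algorithm 1: MGL**

1. Compute $M$ with $M\le\mathrm{OPT}\le56M$ by Lemma 2. If $M=0$, return $\mathbf 0$. Let $\eta=\varepsilon M/(t+1)$.
2. For every choice of multiples $W_{p,i}\in[0,56M]$ of $\eta$, where $1\le p\le m-5$ and $0\le i\le t$, perform the following run.
   - Set $X_\omega=\varnothing$ for all $\omega\in\{1,\dots,m\}^t$. At any moment, $G$ denotes the current average of $F(\cdot\mid X_\omega)$ over $\omega$.
   - For each phase $p=1,\dots,m-5$:
     - (a) For $i=1,\dots,t$, find a cheapest item $a$ with $G(a)\ge W_{p,i}$, and add it to every $X_\omega$ with $\omega_i=p$. Abort the run if there is no such item.
     - (b) Add Cover$(G,W_{p,0})$ to every $X_\omega$.
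3. Return the best feasible vector $\mathbf x(X_\omega)$ over all completed runs.

**Algorithm 2: Cover$(G,W)$**

1. If $W=0$, return $\varnothing$. Find by binary search the least $\kappa\in\{1,\dots,B\}$ with $G(\mathcal V\times\{\kappa\})\ge W$. Abort the run if there is none.
2. Set $R_-=\max\{m^2\kappa,\ r-tB\}$ and $R_+=2\min\{nR_-,\ r\}$.
3. Set $S=$ Scan$(R_+/2,\,2)$. Abort the run if this fails.
4. While $R_+>(1+\varepsilon)R_-$, set $\rho=(R_+/R_-)^{1/3}$ and call Scan$(\rho R_-,\rho)$.
   - If it fails, set $R_-\leftarrow\rho R_-$.
   - Otherwise, replace $S$ by its output and set $R_+\leftarrow\rho^2R_-$.
5. Return $S$.

**Algorithm 3: Scan$(R,\rho)$**, with $G$ and $W$ as in the calling procedure

1. Set $T=\varnothing$ and $\theta=(1-\varepsilon)W/\big((\rho+\varepsilon^2)R\big)$.
2. For each $a\in\mathcal I(\varepsilon^2R,\rho)$, add $a$ to $T$ if $G(a\mid T)\ge\theta c(a)$. Return $T$ as soon as $G(T)\ge\varepsilon W$.
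3. If the grid is exhausted, fail.

## 4 An Analysis

We first prove the approximation ratio and then count queries. Section 4.3 removes the term $\log B$ in the cases listed in Theorem 1.

### 4.1 Approximation Guarantees

**Lemma 1.** *Every set $O$ of at most $n$ items, each of cost at most $D$, is dominated by some $O'\subseteq\mathcal I(D,\rho)$ with $c(O')\le\rho\,c(O)+D$. Moreover,*

$$|\mathcal I(D,\rho)|\le n\big(4+\log_\rho\min\{n,\ B,\ nB/D\}\big).$$

*Proof.* For $(v,k)\in O$, take the largest allowed $j$ with $D\rho^{-j}\ge k$. The corresponding grid item dominates $(v,k)$. It costs at most $D/n$ if $j$ is the last index, and at most $\rho k$ otherwise. Summing gives the first claim.

There are at most $2+\log_\rho n$ indices. Also, apart from $0$, $B$ and the cost at the last index, every cost in the grid comes from a number $D\rho^{-j}$ between $\max\{1,D/n\}$ and $B$. There are at most $1+\log_\rho\min\{B,nB/D\}$ such numbers. ∎

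**Lemma 2.** *A number $M$ with $M\le\mathrm{OPT}\le56M$ can be computed with $O(nL)$ queries.*

*Proof.* We use [8, Proposition 3.6]. For a nonnegative monotone submodular function on $N$ items under a knapsack constraint, it computes deterministically, with $O(N)$ queries, a number $M$ such that the optimum lies in $[M,8M]$.

Apply this to $F$ on $\mathcal I(r,2)$ with budget $r$. By Lemma 1, this grid has $O(nL)$ items and contains a set of cost at most $3r$ and value at least $\mathrm{OPT}$. That set splits into at most seven feasible parts. Hence the optimum over the grid lies between $\mathrm{OPT}/7$ and $\mathrm{OPT}$. ∎

Call a set *$R$-light* if it has at most $n$ items, its total cost is at most $R$, and each of its items costs at most $\varepsilon^2R$. An $R$-light set is $R'$-light for every $R'\ge R$.

**Lemma 3.** *There are items $o_1,\dots,o_t$ and an $R^*$-light set $O$, where $R^*=r-\sum_i c(o_i)$, such that $F(\{o_1,\dots,o_t\}\cup O)\ge(1-\varepsilon)\mathrm{OPT}$.*

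*Proof.* List the items $(v,x^*_v)$ by nonincreasing cost, padding with items of cost zero if necessary. Divide the first $t$ items into $m$ consecutive groups of size $m^2$. One group has marginal gain at most $\varepsilon\,\mathrm{OPT}$ over its predecessors. By submodularity, deleting it from the whole list loses at most that much.

Let $o_1,\dots,o_t$ be the items before this group, padded with items of cost zero. Let $O$ consist of the items of positive cost after it. Then $R^*$ is at least $c(O)$ plus the cost of the deleted group. Each item of $O$ costs at most a $1/m^2$ fraction of the cost of that group. ∎

**Lemma 4.** *Suppose that $r-tB\le R^*\le r$ and that some $R^*$-light set $O$ has $G(O)\ge W$. Then Cover$(G,W)$ returns a set $S$ with*

$$G(S)\ge\varepsilon W,\qquad c(S)\le\varepsilon(1+5\varepsilon)R^*.$$

*Proof.* We may assume $W>0$. We first examine a call Scan$(R,\rho)$.

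Suppose it fails. By Lemma 1, any $R$-light set is dominated by a subset $O'$ of the grid with $c(O')\le(\rho+\varepsilon^2)R$. Every item of $O'\setminus T$ was rejected, so

$$G(O')\le G(T)+\theta c(O')<\varepsilon W+(1-\varepsilon)W=W.$$

Thus no $R$-light set has value at least $W$.

Suppose it succeeds. Before the last item was added, $\theta c(T)\le G(T)<\varepsilon W$. The output therefore costs at most

$$\frac{\varepsilon(\rho+\varepsilon^2)R}{1-\varepsilon}+\varepsilon^2R\le\varepsilon(1+3\varepsilon)\rho R.$$

Now consider Cover. If $k$ is the largest cost in $O$, then $k\ge1$ and $\mathcal V\times\{k\}$ dominates $O$. So $\kappa$ exists, $\kappa\le\varepsilon^2R^*$, and initially $R_-\le R^*$. The set $\mathcal V\times\{\kappa\}$ is $nR_-$-light and $O$ is $r$-light, so the first scan succeeds.

By the two facts about Scan, the loop maintains

$$R_-\le R^*,\qquad G(S)\ge\varepsilon W,\qquad c(S)\le\varepsilon(1+3\varepsilon)R_+.$$

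Each iteration multiplies $\log(R_+/R_-)$ by $2/3$, so the loop ends. At that point $R_+\le(1+\varepsilon)R^*$, and $(1+3\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. ∎

**Theorem 2.** *MGL has approximation ratio at least $1-1/e-6\varepsilon$.*

*Proof.* Take $o_1,\dots,o_t$, $O$ and $R^*$ from Lemma 3, and note that $r-tB\le R^*\le r$. We define one run inductively. At the moment it is used, let $W_{p,i}$ be $G(o_i)$ rounded down to a multiple of $\eta$. Define $W_{p,0}$ in the same way from $G(O)$. These numbers are at most $\mathrm{OPT}\le56M$, so this run is among those enumerated. It does not abort, since $o_i$ is a candidate in step (a) and Lemma 4 applies in step (b).

For each $i$, a set $X_\omega$ receives at most one item in step (a), and that item costs at most $c(o_i)$. The sets from step (b) cost at most $(m-5)\varepsilon(1+5\varepsilon)R^*\le R^*$ in total. Hence every $X_\omega$ has cost at most $r$.

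Let $\Phi=\mathbb E_\omega F(X_\omega)$ for uniform $\omega$. Consider step (a) for a pair $(p,i)$, and let $\omega'$ be $\omega$ with its $i$-th entry replaced by $p$. Before this step, $X_{\omega'}$ has received no item for index $i$, so $X_{\omega'}\subseteq X_\omega$. The step therefore increases $\Phi$ by

$$\varepsilon\,\mathbb E_\omega F(a\mid X_{\omega'})\ge\varepsilon G(a)\ge\varepsilon W_{p,i}.$$

By Lemma 4, step (b) increases $\Phi$ by at least $\varepsilon W_{p,0}$.

Let $\Phi_p$ and $G_p$ denote $\Phi$ and $G$ at the end of phase $p$. The values of $G$ only decrease during the run. By subadditivity and Lemma 3,

$$\Phi_p-\Phi_{p-1}\ge\varepsilon\Big(\sum_iG_p(o_i)+G_p(O)-(t+1)\eta\Big)\ge\varepsilon\big((1-2\varepsilon)\mathrm{OPT}-\Phi_p\big).$$

Since $\Phi_0=0$, it follows that

$$\Phi_{m-5}\ge\big(1-(1+\varepsilon)^{-(m-5)}\big)(1-2\varepsilon)\mathrm{OPT}.$$

Finally, $(1+\varepsilon)^{m+1}\ge e$ and convexity of the exponential give $(1+\varepsilon)^{-(m-5)}\le e^{-1+6/(m+1)}\le1/e+4\varepsilon$. Some $X_\omega$ is at least as good as the average. ∎

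### 4.2 Bounding the Number of Oracle Calls

The next bound is due to Gao et al. [15]. We include a proof for completeness.

**Proposition 1.** *The minimum of $n$ unknown integers $k_v\in\{0,\dots,B+1\}$, and an index attaining it, can be found deterministically with $O(n+\log B)$ tests of the form "$k_v\le k$".*

*Proof.* Between rounds, we maintain a set $A$ containing a minimizer and a dyadic interval $I$ containing the minimum. Initially $A=\mathcal V$ and $|I|=O(B)$. We perform rounds while $|I|>1$.

A round begins with an empty stack. To *check* $v$ means the following: while the stack is nonempty and $k_v<\min I$, discard the top of the stack and replace $I$ by its parent interval. The round sweeps $A$ twice.

- In the first sweep, check $v$. If now $k_v\in I$ and $|I|>1$, push $v$ and replace $I$ by the half containing $k_v$. Otherwise, discard $v$.
- In the second sweep, check every $v\in A$ again.

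When the stack is nonempty, $I$ contains the value of its top element. When it is empty, $I$ is the interval with which the round began. An element is thus discarded only if its value exceeds another value or equals that of an element remaining on the stack. So the final stack contains a minimizer, and it becomes the new $A$. After the second sweep no value lies below $I$, so $I$ contains the minimum.

The round uses $O(|A|)$ tests. If the final stack has height $h$, then $\log_2|I|$ falls by $h$ and $|A|$ falls by $|A|-h$. The potential $|A|+\log_2|I|$ therefore pays for all rounds. When a round ends with $|I|=1$, the top of the stack is a minimizer. ∎

**Proposition 2.** *Cover evaluates $G$ at most $O(mn\log(4tK)+\log B)$ times.*

*Proof.* Finding $\kappa$ takes $O(1+\log B)$ evaluations. Every scan has $r-tB\le R\le2r$. We claim that the grid parameter $D=\varepsilon^2R$ of every scan, and the initial interval, satisfy

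$$\min\{n,B,nB/D\}\le2tK,\qquad R_+/R_-\le4tK.$$

If $r\ge2tB$, this follows from $R\ge r/2$ and $R_+/R_-\le4$. If $r<2tB$, then $n\le2t\cdot nB/r$, and $R_+/R_-\le2\min\{n,r\}\le4tK$.

Since $\rho\le4tK$, Lemma 1 shows that a scan takes $O(n\log(4tK)/\log\rho)$ evaluations. In the loop, $1/\log\rho$ grows by a factor $3/2$ per iteration and never exceeds $3/\log(1+\varepsilon)$. Its sum over all iterations is therefore $O(m)$. ∎

**Theorem 3.** *MGL makes at most $m^{O(m^4)}(nL+\log B)$ queries.*

*Proof.* For step (a), let $k_v$ be the least $k$ with $G((v,k))\ge W_{p,i}$, or $B+1$ if there is none. A test "$k_v\le k$" takes at most one evaluation of $G$, so Proposition 1 applies. Proposition 2 covers step (b). An evaluation of $G$ takes at most $2m^t$ queries. There are $m^{O(m^4)}$ runs, each with $O(m^4)$ steps. Lemma 2 bounds the cost of computing $M$. ∎

### 4.3 Removing the Dependence on $B$

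**Theorem 4.** *There is a deterministic algorithm with ratio $1/2$ and $O(nL)$ queries. If $r\ge2mB$, there is one with ratio $1-1/e-7\varepsilon$ and $O_\varepsilon(nL)$ queries.*

*Proof.* For the first claim, fix $m=1000$, so that MGL has ratio at least $5/8$. If $r<3n^3$, then $\log B=O(n)$ and MGL proves both claims. Otherwise, put

$$\Delta=\lfloor r/(3n^3)\rfloor,\qquad\delta=n\Delta\le r/(3n^2).$$

Consider the *coarse instance* with

$$f'(\mathbf y)=f(\Delta\mathbf y\wedge B\mathbf 1),\qquad r'=\lfloor r/\Delta\rfloor,\qquad B'=\min\{\lceil B/\Delta\rceil,r'\}.$$

Here $B'\le6n^3$. Since $\Delta\le r/n\le B$, we also have $nB'/r'\le4nB/r=4K$. So MGL makes $O_\varepsilon(nL)$ queries on this instance. Every feasible $\mathbf x$ with $\|\mathbf x\|_1\le r-\delta$ rounds up to a feasible coarse vector $\lceil\mathbf x/\Delta\rceil$ of no smaller value.

Let $s_1\ge s_2\ge\cdots$ be the coordinates of $\mathbf x^*$, padded with zeros. By submodularity, one of the $h$ largest can be set to zero at a loss of at most $\mathrm{OPT}/h$. Hence the coarse optimum satisfies

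$$\mathrm{OPT}'\ge(1-1/h)\mathrm{OPT}\qquad\text{whenever }s_h\ge\delta.\tag{2}$$

Suppose that $r\ge2mB$, which implies $n\ge2m$. Either (2) applies with $h=m$, or $\|\mathbf x^*\|_1\le mB+n\delta\le r-\delta$ and $\mathrm{OPT}'\ge\mathrm{OPT}$. This proves the second claim.

For the first claim, we generate all candidates described in the following three cases and return the best.

*Case 1: $s_5\ge\delta$.* By (2), MGL on the coarse instance has ratio at least $\frac58\cdot\frac45=\frac12$.

*Case 2: $s_2\le r/n$.* Then $\mathbf x^*\preccurlyeq B\mathbf 1_v\vee\lfloor r/n\rfloor\mathbf 1$ for some $v$. So one of the $n+1$ feasible vectors $B\mathbf 1_v$ and $\lfloor r/n\rfloor\mathbf 1$ has value at least $\mathrm{OPT}/2$.

*Case 3: $s_5<\delta$ and $s_2>r/n$.* Try each of the $O(L)$ powers of two $\sigma$ with $r/(6n)<\sigma\le B/3$. These are integers, since $r\ge3n^3$. For each, try all $k_3,k_4\in\{0,\sigma,\dots,6\sigma\}$ such that

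$$k_1:=r-n\delta-k_3-k_4\ge0.$$

Start from $\mathbf y=\delta\mathbf 1$. For $k=k_4,k_3,k_1$ in this order, replace $\mathbf y$ by the best of the $n$ vectors $\mathbf y\vee\min\{k,B\}\mathbf 1_v$. Call the three gains $\gamma_4,\gamma_3,\gamma_1$. Each result is feasible, and all trials together take $O(nL)$ queries.

In one trial, $s_2/6<\sigma\le s_2/3$, and $k_3,k_4$ are $s_3,s_4$ rounded up to multiples of $\sigma$. Since $n\delta\le r/(3n)<s_2/3$, this trial has

$$k_1\ge r-s_2-s_3-s_4\ge s_1\ge s_2.$$

Let $\mathbf y$ be the vector before its last step, and consider joining the $j$-th largest coordinate of $\mathbf x^*$ to $\mathbf y$. The gain is at most $\gamma_1$ for $j=1,2$. By submodularity of $F$, it is at most $\gamma_j$ for $j=3,4$. It is zero for $j\ge5$. Since $\gamma_3+\gamma_4\le f(\mathbf y)$,

$$\mathrm{OPT}\le f(\mathbf y)+2\gamma_1+\gamma_3+\gamma_4\le2\big(f(\mathbf y)+\gamma_1\big).$$

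The result of this trial has value $f(\mathbf y)+\gamma_1$. ∎

## 5 Lower Bounds

Our hard functions divide the copies of each element into $\Omega(L)$ blocks of doubling lengths. A few hidden blocks are valuable, and every length carries the same expected share of the hidden value. A query returns a linear combination of the block values, so we must rule out searching many blocks at once.

For this we add independent noise to the block values. Gaussian noise is known to limit adaptive linear measurements [17, 18]. Here the noise must be bounded, since its outliers would otherwise be valuable blocks themselves.

### 5.1 Adaptive Measurements with Bounded Noise

Let $\boldsymbol\xi\in(0,1)^N$ have independent coordinates with density $630\,y^4(1-y)^4$.

Consider a deterministic procedure that, on input $\mathbf w\in\mathbb R^N$, adaptively chooses $\mathbf g_1,\dots,\mathbf g_q$ from a finite set of vectors and learns each $\langle\mathbf g_s,\mathbf w\rangle$. It then outputs a vector $\mathbf z(\mathbf w)$ from a finite subset of $[0,1]^N$. Let $Z_i(\boldsymbol\mu)=\mathbb E\,z_i(\boldsymbol\mu+\boldsymbol\xi)$.

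**Lemma 5.** *For every $\boldsymbol\mu\in\mathbb R^N$ and $H>0$,*

$$\sum_{i=1}^N\big(Z_i(\boldsymbol\mu+H\mathbf 1_i)-Z_i(\boldsymbol\mu)\big)\le26\,HN\,(q/N)^{1/4}.$$

*Proof.* The procedure can add the known number $\langle\mathbf g_s,\boldsymbol\mu\rangle$ to each answer itself, so we may take $\boldsymbol\mu=\mathbf 0$.

Let $\phi$ be the density of $\boldsymbol\xi$. It is a compactly supported $C^2$ function on $\mathbb R^N$. On the open cube, write $\phi=e^{-U}$. The Hessian of $U$ is diagonal, with entries $h_l=4/w_l^2+4/(1-w_l)^2$. All expectations below are taken at $\mathbf w=\boldsymbol\xi$. In particular,

$$\mathbb E\,h_l^2=16\cdot630\int_0^1\big(y^2+(1-y)^2\big)^2dy=4704<70^2.$$

Let $P=P(\mathbf w)$ be the orthogonal projection onto the span of the vectors chosen on input $\mathbf w$. Gram–Schmidt gives $P=\sum_s\mathbf u_s\mathbf u_s^\top$, where $\mathbf u_s=\mathbf 0$ if $\mathbf g_s$ depends linearly on its predecessors. We use one observation twice: translating $\mathbf w$ orthogonally to $\mathbf g_1,\dots,\mathbf g_s$ changes neither the first $s$ answers nor the next decision.

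*Step 1: the projected score is small.* This step is an adaptive form of the Fisher information identity; compare [19] for fixed linear maps.

Fix $s$ and partition $\mathbb R^N$ into finitely many cells according to $(\mathbf g_1,\dots,\mathbf g_s)$. On a cell $\mathcal C$, the vector $\mathbf u=\mathbf u_s$ is constant. It is orthogonal to $\mathbf g_1,\dots,\mathbf g_{s-1}$, so $\mathcal C$ is invariant under translation along $\mathbf u$. Integrating along these lines gives $\int_{\mathcal C}\partial_{\mathbf u}^2\phi=0$. Inside the cube,

$$\partial_{\mathbf u}^2\phi=\Big(\langle\mathbf u,\nabla U\rangle^2-\sum_lh_lu_l^2\Big)\phi,$$

and elsewhere this derivative vanishes. Summing over the cells and over $s$ gives

$$\Lambda:=\mathbb E\|P\nabla U\|_2^2=\mathbb E\sum_lh_lP_{ll}\le70\sqrt{qN}.\tag{3}$$

The inequality is Cauchy–Schwarz, together with $\sum_lP_{ll}^2\le\operatorname{tr}P\le q$.

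*Step 2: only the projected shift matters.* Now partition $\mathbb R^N$ according to $(\mathbf g_1,\dots,\mathbf g_q,\mathbf z)$. On a cell $\mathcal C$, both $P$ and $\mathbf z$ are constant, and $\mathcal C$ is invariant under translation by $\ker P$. Translating by $H(\mathbf 1_i-P\mathbf 1_i)$ gives

$$\int_{\mathcal C}\phi(\mathbf w-H\mathbf 1_i)\,d\mathbf w=\int_{\mathcal C}\phi(\mathbf w-HP\mathbf 1_i)\,d\mathbf w.$$

Thus $\phi_i(\mathbf w):=\phi(\mathbf w-HP(\mathbf w)\mathbf 1_i)$ is a probability density, and $Z_i(H\mathbf 1_i)=\int z_i\phi_i$. Since $0\le z_i\le1$,

$$Z_i(H\mathbf 1_i)-Z_i(\mathbf 0)\le\int(\phi_i-\phi)_+=\int(\phi-\phi_i)_+=\mathbb E\,(1-\phi_i/\phi)_+.\tag{4}$$

*Step 3: a pointwise estimate.* For $\mathbf w$ in the open cube and $\mathbf d\in\mathbb R^N$, let $\nu=(\sum_lh_ld_l^2)^{1/2}$. We claim that

$$\Big(1-\frac{\phi(\mathbf w-\mathbf d)}{\phi(\mathbf w)}\Big)_+\le|\langle\nabla U(\mathbf w),\mathbf d\rangle|+2\nu.\tag{5}$$

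This is trivial if $\nu\ge1/2$. Otherwise, $|d_l|\le\frac14\min\{w_l,1-w_l\}$ for every $l$. The segment from $\mathbf w$ to $\mathbf w-\mathbf d$ then stays in the cube, and each $h_l$ grows by a factor of at most $4$ along it. Taylor's theorem gives

$$U(\mathbf w-\mathbf d)-U(\mathbf w)\le|\langle\nabla U(\mathbf w),\mathbf d\rangle|+2\nu^2,$$

and (5) follows from $1-e^{-y}\le y$.

Apply (5) with $\mathbf d=HP\mathbf 1_i$ and sum over $i$. By Cauchy–Schwarz and $\sum_iP_{li}^2=P_{ll}$,

$$\sum_i(1-\phi_i/\phi)_+\le H\sqrt N\,\|P\nabla U\|_2+2H\sqrt N\Big(\sum_lh_lP_{ll}\Big)^{1/2}.$$

By Jensen's inequality and (3), the expectation is at most $3H\sqrt{N\Lambda}\le26HN(q/N)^{1/4}$. Together with (4), this proves the lemma. ∎

### 5.2 A Superlinear Bound for Every Constant Ratio

**Theorem 5.** *Let $0<\alpha\le1$ and $H=\lceil46/\alpha\rceil$. If $B\le r\le nB/H$, then*

$$Q_\alpha(n,B,r)\ge\frac{nL}{(26H^2)^4\log_2(16H)},$$

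*even for separable functions.*

*Proof.* Let $\lambda=\lceil Hr/n\rceil\le B$ and $J=\lfloor\log_2(B/\lambda+1)\rfloor\ge1$. Since $\lambda\le2H\max\{1,r/n\}$, we have $B/\lambda\ge K/(2H)$. Consequently,

$$L\le J+\log_2(8H)\le J\log_2(16H).$$

Put $N=nJ$. It suffices to rule out algorithms with $q\le N/(26H^2)^4$ queries.

*The instance.* For $v\in\mathcal V$ and $0\le j<J$, block $i=(v,j)$ consists of the copies of $v$ numbered from $(2^j-1)\lambda+1$ to $(2^{j+1}-1)\lambda$. Its length is $\ell_i=2^j\lambda$, and it ends at or before copy $B$. Let $\zeta_i(\mathbf x)\in[0,1]$ be the fraction of this block that lies among the first $x_v$ copies. Every feasible $\mathbf x$ satisfies

$$\sum_i\ell_i\zeta_i(\mathbf x)\le r,\qquad\sum_i\zeta_i(\mathbf x)\le r/\lambda\le N/H.\tag{6}$$

Form a random set $S$ by including each block $i$ independently with probability $\pi_i=r/(N\ell_i)\le1/H$. Let $\mathbf 1_S$ be its indicator vector, draw $\boldsymbol\xi$ independently of $S$, and define

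$$\mathbf w=H\mathbf 1_S+\boldsymbol\xi,\qquad f(\mathbf x)=\sum_iw_i\,\ell_i\,\zeta_i(\mathbf x).$$

This function is normalized, monotone and separable.

*The optimum is large.* Let $Y=\sum_{i\in S}\ell_i$. Then $\mathbb EY=r$. Since $\ell_i\le r$, we also have $\mathbb EY^2\le r^2+\sum_i\pi_i\ell_i^2\le2r^2$.

For each $i\in S$, take the item that ends at the last copy of block $i$. These items cost at most $2Y$ in total, so they split into at most $1+4Y/r$ feasible parts. The values of the parts sum to at least $HY$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{OPT}\ge H\,\mathbb E\frac{Y}{1+4Y/r}\ge\frac{H(\mathbb EY)^2}{\mathbb E[Y(1+4Y/r)]}\ge\frac{Hr}{9}.\tag{7}$$

*The output has small value.* Fix the random seed of a $q$-query algorithm. On answer sequences that no valid instance produces, let it return $\mathbf 0$, so that it is defined for every $\mathbf w\in\mathbb R^N$. Each query is a linear measurement of $\mathbf w$ chosen from a finite set. Hence Lemma 5 applies with $z_i=\zeta_i(\mathbf x)$, where $\mathbf x$ is the output. By (6) and the bound on $q$, every $S$ satisfies

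$$\sum_iZ_i(H\mathbf 1_S+H\mathbf 1_i)\le\frac NH+26HN(q/N)^{1/4}\le\frac{2N}H.$$

Since the blocks enter $S$ independently,

$$\mathbb E\big[[i\in S]\,Z_i(H\mathbf 1_S)\big]=\frac{\pi_i}{1-\pi_i}\,\mathbb E\big[[i\notin S]\,Z_i(H\mathbf 1_S+H\mathbf 1_i)\big]\le2\pi_i\,\mathbb E\,Z_i(H\mathbf 1_S+H\mathbf 1_i).$$

By (6), the noise contributes at most $r$ to $f(\mathbf x)$. Since $\pi_i\ell_i=r/N$ for every $i$,

$$\mathbb Ef(\mathbf x)\le r+\frac{2Hr}{N}\,\mathbb E\sum_iZ_i(H\mathbf 1_S+H\mathbf 1_i)\le5r.$$

The same bound holds after averaging over the seed. But (7) gives $\alpha\,\mathbb E\,\mathrm{OPT}\ge46r/9>5r$, so the algorithm does not have ratio $\alpha$. ∎

### 5.3 Ratios above One Half

**Theorem 6.** *If $\alpha>1/2$, $n\ge2$ and $3\le B\le r\le3B/2$, then*

$$Q_\alpha(n,B,r)\ge\log_3\big((2\alpha-1)(B/2-1)\big),$$

*even for separable functions.*

*Proof.* Choose $k$ uniformly among the at least $B/2-1$ integers with $B/2<k<B$, and let

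$$f(\mathbf x)=[x_1\ge k]+[x_2\ge r-k].$$

The optimum is $2$, and a feasible vector attains it only if $x_1=k$. Every answer lies in $\{0,1,2\}$, so a deterministic $q$-query algorithm has at most $3^q$ possible outputs. Its expected value is therefore at most $1+3^q/(B/2-1)$. Averaging extends this bound to randomized algorithms. Ratio $\alpha$ requires it to be at least $2\alpha$. ∎

## 6 Conclusion and Future Work

Without diminishing returns, a constant-factor approximation on the integer lattice costs, on average, a constant number of queries per element for each of the $L$ relevant scales of multiplicity. Beyond ratio $1/2$, it can also require locating a multiplicity exactly, at an additive cost of $\log B$.

Two questions remain. First, for $\alpha>1/2$ and $3B/2<r<CB$, we do not know when the term $\log B$ is necessary. This matters only when $B$ is exponentially large in $n$. Second, the constants in our upper bounds are far too large for implementation, including the absolute constant in Theorem 4. A practical algorithm with $O(nL)$ queries and ratio $1/2$ would be of interest.

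## References

[1] A. Schiabel, V. Kungurtsev, and J. Mareček, "Randomized algorithms for monotone submodular function maximization on the integer lattice," arXiv:2111.10175, 2021.

[2] N. Alon, I. Gamzu, and M. Tennenholtz, "Optimizing budget allocation among channels and influencers," *WWW*, 2012.

[3] T. Soma, N. Kakimura, K. Inaba, and K. Kawarabayashi, "Optimal budget allocation: Theoretical guarantee and efficient algorithm," *ICML*, 2014.

[4] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," *AAAI*, 2015.

[5] T. Soma and Y. Yoshida, "Maximizing monotone submodular functions over the integer lattice," *Mathematical Programming*, vol. 172, 2018. arXiv:1503.01218.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

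[7] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, 1978.

[8] W. Li, M. Feldman, E. Kazemi, and A. Karbasi, "Submodular maximization in clean linear time," *NeurIPS*, 2022. Numbering as in arXiv:2006.09327.

[9] A. Ene and H. L. Nguyễn, "A nearly-linear time algorithm for submodular maximization with a knapsack constraint," *ICALP*, 2019. arXiv:1709.09767.

[10] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," *SODA*, 2014.

[11] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen, "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization," arXiv:2612.21633, 2026.

[12] B. Peng and A. Rubinstein, "A near linear query lower bound for submodular maximization," *ICML*, 2025.

[13] M. Feldman and A. Karbasi, "Continuous submodular maximization: Beyond DR-submodularity," *NeurIPS*, 2020. arXiv:2006.11726.

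[14] D. S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Mathematics of Operations Research*, vol. 19, 1994.

[15] F. Gao, L. J. Guibas, D. G. Kirkpatrick, et al., "Finding extrema with unary predicates," *Algorithmica*, vol. 9, 1993.

[16] F. Ergun, R. Sinha, and L. Zhang, "An improved FPTAS for restricted shortest path," *Information Processing Letters*, vol. 83, 2002.

[17] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[18] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[19] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Transactions on Information Theory*, vol. 44, 1998.
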